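# An Exact Coding Theorem for Narrow Autoencoders with Lipschitz Decoders and Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the generalization error of autoencoders rule out architectures before training, but they do not say what the remaining architectures can achieve. We determine the asymptotically optimal mean squared error of autoencoders with $l$ sigmoid latent units, a $K$-Lipschitz decoder and an unrestricted encoder. The data are $d$-dimensional Gaussian, either white or stationary with bounded spectral density, and the bottleneck is narrow: $l\to\infty$ and $l=o(d)$. The optimal autoencoder performs like an optimal Shannon source code with $\log(1+K/\sqrt{2\pi s})+o(1)$ nats per latent unit, where $s$ is the reverse water-filling level, provided $100\le K/\sqrt s\le\exp(l^{1/4})$. For a latent layer constrained in Euclidean norm, we obtain the exact value at every fixed $K/\sqrt s>0$, and a polynomial-time encoder attains it to any fixed accuracy. The lower bound follows from a known comparison inequality for the Wills functional. Our contribution is to show that it is attained, by decoders built from mixed $p$-spin glasses whose ground-state energy has a closed form.

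## 1 Introduction

An autoencoder maps a sample $x\in\mathbb R^d$ to a latent vector $f(x)\in\mathbb R^l$ and returns the reconstruction $g(f(x))$. For linear maps, the least achievable error is that of principal component analysis (PCA) (Baldi & Hornik, 1989). For a bottleneck made of bits, it is asymptotically Shannon's distortion-rate function. For a nonlinear decoder with real-valued latents, the question needs a regularity constraint, since a space-filling curve makes the error arbitrarily small.

Venkatasubramanian et al. (2025) took this constraint to be the Lipschitz constant $K$ of a decoder that reads a sigmoid layer. For data in $[0,1]^d$, they bounded the generalization error, meaning the population mean squared error (MSE), from below in terms of $d$, $l$, $K$ and the differential entropy. Their bound is positive for $l<d/2$, and they note that it is not tight. This leaves open how much information such a latent unit is worth.

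Related work treats other precisions or other classes. Wu & Verdú (2010) studied the latent dimension needed for almost lossless Lipschitz decoding. Cohen et al. (2022) and Petrova & Wojtaszczyk (2023) compared Lipschitz parametrizations with entropy numbers, up to constant or logarithmic factors. Shevchenko et al. (2023) found exact limits for two-layer autoencoders, whose decoder is linear.

We answer the question for Gaussian data and a narrow bottleneck. The simplest case of our main result, Theorem 5.2, is as follows. If $X\sim\mathcal N(0,I_d)$, $K\ge100$ is fixed, $l\to\infty$ and $l=o(d)$, then

$$\inf_{f,g}\ \mathbb E\|X-g(f(X))\|^2=d-2l\log\Big(1+\frac K{\sqrt{2\pi}}\Big)+o(l). \tag{1}$$

The constant $K$ need not grow, so (1) is not a high-resolution approximation. Covering arguments leave an uncertainty of order $l$, which is the order of the whole second term.

The lower bound in (1) follows quickly from a theorem of Mourtada (2023). Its proof discards two things: the volume lost when the latent cube is bent, and the slack in Jensen's inequality. We show that a suitably tuned random polynomial decoder makes both losses negligible at once.

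Spin glasses were introduced as channel codes by Sourlas (1989), and Ascarate et al. (2026) use them to describe trained latent spaces. Our analysis uses the Kac–Rice method, as in Auffinger et al. (2013). The device of counting only critical points that dominate their surroundings appears in Huang & Sellke (2023).

**Motivation.** An unattainable bound lets architecture search retain bottlenecks that cannot meet their target. An attained bound is the strongest possible rule based on $l$ and $K$. It also measures the value of nonlinearity: by (1), at $K=100$ one latent unit removes as much error as $7.42$ principal components.

## 2 Background

**Autoencoders.** The latent set $\mathcal Y$ is either the cube $[0,1]^l$, for a sigmoid layer, or the ball $\{\|y\|\le\sqrt l\}$. We study

$$\mathcal E=\inf_{f,g}\mathbb E\|X-g(f(X))\|^2,$$

where $f:\mathbb R^d\to\mathcal Y$ is measurable and $g:\mathcal Y\to\mathbb R^d$ is $K$-Lipschitz. For a compact set $S$, define the *gain*

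$$\Gamma_S(x)=\max_{v\in S}\big(2\langle v,x\rangle-\|v\|^2\big)=\|x\|^2-\operatorname{dist}(x,S)^2.$$

With its best encoder, $g$ has error $\mathbb E\|X\|^2-\mathbb E\Gamma_{g(\mathcal Y)}(X)$.

For the cube, $\mathcal E$ is unchanged if $f$ and $g$ must be sigmoid networks of unrestricted width, with a linear output layer for $g$. To see this, shrink and mollify $g$, and move $f$ slightly into the open cube. Then approximate $g$ in $C^1$ and the logits of $f$ in $L^2$ (Hornik, 1991).

**Information-Theoretic Inequalities.** Logarithms are natural. The *Wills functional* of a compact $S\subset\mathbb R^d$ is

$$W(S)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,S)^2/2}\,dx=\mathbb E\,e^{\Gamma_S(Z)/2},\qquad Z\sim\mathcal N(0,I_d),$$

in the Gaussian normalization (see Vitale, 1996). It does not depend on the ambient dimension.

**Theorem 2.1** (Mourtada, 2023, Theorem 4.1). *If $g$ is 1-Lipschitz on $S$, then $W(g(S))\le W(S)$.*

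**Theorem 2.2** (Soft covering; Wyner, 1975; Cuff, 2013). *Let $(U,X)$ have information density $\imath$. Draw $M$ independent copies of $U$, and pass a uniformly chosen one through the channel $P_{X|U}$. For every $\tau$, the expected total variation distance between the output law and $P_X$ is at most $\mathbb P(\imath>\tau)+\frac12\sqrt{e^\tau/M}$.*

We also use Gaussian concentration and the Sudakov–Fernique and Chevet–Gordon inequalities (Vershynin, 2018), Kirszbraun's extension theorem, and the limiting spectrum and norm of the Gaussian orthogonal ensemble (GOE).

**Form of the Result.** Let $X\sim\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and $l<d$. Shannon's rate and distortion at water level $u$ are

$$R(u)=\tfrac12\sum_i\log^+(\lambda_i/u),\qquad D(u)=\sum_i\min(\lambda_i,u).$$

Define the capacity of a latent unit, for the cube and the ball respectively, by

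$$C(\kappa)=\log\Big(1+\frac\kappa{\sqrt{2\pi}}\Big),$$

$$C_\circ(\kappa)=\min_{\alpha>0}\tfrac12\big[\log(1+1/\alpha)+\alpha\kappa^2\big]=\operatorname{arsinh}\frac\kappa2+\frac\kappa4\big(\sqrt{\kappa^2+4}-\kappa\big).$$

Let $s\in(0,\lambda_1)$ be the largest solution of

$$R(s)=l\,C(K/\sqrt s), \tag{2}$$

with $C_\circ$ in place of $C$ for the ball. A solution exists by continuity, since $l<d$. Our aim is to prove $\mathcal E=D(s)+o(ls)$. Because $dD/dR=-2s$, the remainder corresponds to $o(1)$ nats per latent unit.

## 3 Lower Bound from the Wills Functional

**Proposition 3.1.** *For every $X$ with finite second moment and differential entropy $h(X)$, and every $u>0$,*

$$\mathcal E\ge2u\Big[h(X)-\frac d2\log(2\pi u)-l\,C(K/\sqrt u)\Big].$$

*For $X\sim\mathcal N(0,\Sigma)$, we have $\mathcal E\ge D(s)$. Both statements hold for the ball with $C_\circ$ in place of $C$.*

*Proof.* See Appendix A. □

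## 4 Decoders from Spin Glasses

### 4.1 From Energies to Decoders

A *mixture* is a nonzero polynomial $\xi(q)=\sum_{k\ge2}\xi_kq^k$ with $\xi_k\ge0$. For unit vectors $\omega\in\mathbb R^l$, let

$$\varphi(\omega)=\sqrt l\,\bigoplus_k\sqrt{\xi_k}\,\omega^{\otimes k},\qquad H(\omega)=\langle Z,\varphi(\omega)\rangle,$$

where $Z$ is a standard Gaussian vector in the tensor space. Then $\mathbb EH(\omega)H(\omega')=l\,\xi(\langle\omega,\omega'\rangle)$, so $H$ is a mixed spherical spin glass. We write $\hat t=t/\|t\|$.

Our decoder is a random projection of $\varphi$. Each sample then determines a disorder $Z$, and encoding amounts to maximizing $H$.

**Lemma 4.1.** *Fix a mixture $\xi$ and numbers $r,E>0$ with $\xi'(1)\le r^2$, and let $l\to\infty$. Suppose a measurable rule $Z\mapsto t\in\mathbb R^l$ has $\|t\|=(1+o(1))r\sqrt l$ uniformly and $\mathbb EH(\hat t)\ge(E-o(1))l$. Let $X\in\mathbb R^n$ be integrable, with $n/l\to\infty$ and $\mathbb E\|X\|\ge(1-o(1))\sqrt n$. Then there are a 1-Lipschitz $g:\mathbb R^l\to\mathbb R^n$ with $\|g(t)\|\le\sqrt{\xi(1)}\,\|t\|/r$, and an encoder $f$ with values in the range of the rule, such that*

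$$\mathbb E\big[2\langle X,g(f(X))\rangle-\|g(f(X))\|^2\big]\ge\big(2E-\xi(1)-o(1)\big)l.$$

*Proof.* See Appendix B.1. □

### 4.2 The Ground State on the Cube

Fix $\kappa\ge100$, let $T=[-\kappa/2,\kappa/2]^l$, and define

$$w=1+\frac\kappa{\sqrt{2\pi}},\quad a=1-\frac1w,\quad r^2=\frac{\kappa^2}4\Big(1-\frac{2a}3\Big),\quad V=2(\log w-a),\quad E=V+a.$$

Write $r^2/V=p+\tau$, with $p$ an integer and $0\le\tau<1$. We choose

$$\xi(q)=V\big[(1-\tau)q^p+\tau q^{p+1}\big],\qquad\chi(q)=\xi'(q)/r^2. \tag{3}$$

Thus $\xi(1)=V$, $\xi'(1)=r^2$ and $2E-V=2C(\kappa)$. The encoder uses only the shell

$$\mathcal S=\{t\in T:\ |\|t\|-r\sqrt l|\le l^{1/4}\}.$$

We first bound how much the field can rise away from a critical point.

**Lemma 4.2.** *Let $\tilde H$ be $H$ conditioned to have zero spherical gradient at a unit vector $\omega_0$. For each $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds with probability $1-o(1)$, uniformly in $\omega_0$. For all $t\in\mathcal S$ with $q=\langle\hat t,\omega_0\rangle\ge\varepsilon$,*

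$$\tilde H(\hat t)-\tilde H(\omega_0)\le l\big[E(1-\chi(q))-c(1-q)\big].$$

*Proof.* See Appendix B.2. □

**Theorem 4.3.** *For fixed $\kappa\ge100$ and the mixture (3),*

$$\lim_{l\to\infty}\frac1l\,\mathbb E\max_{t\in\mathcal S}H(\hat t)=E.$$

*Proof.* See Appendix B.3. □

The proof counts constrained maxima over all faces of the cube. Summing over faces and their normal cones produces the factor $w^l=W(T)$. The curvature terms cancel, and $V$ is the value at which the remaining exponent vanishes.

## 5 Exactness of the Lower Bound

We consider sequences of problems in which $d$, $\Sigma$ and $K$ may vary with $l$.

**Assumption 5.1** (Narrow bottleneck). *We have $l\to\infty$, and there is $n\le d$ with $n/l\to\infty$ and $\lambda_n/\lambda_1\to1$.*

If $l\to\infty$ and $l=o(d)$, this holds for white data. By Szegő's theorem, it also holds for a fixed stationary process with bounded spectral density, with $n=\lfloor\sqrt{ld}\rfloor$.

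### 5.1 Sigmoid Latent Layers

**Theorem 5.2.** *Let $\mathcal Y=[0,1]^l$ and $X\sim\mathcal N(0,\Sigma)$, and let $s$ be given by (2). Under Assumption 5.1, if $100\le K/\sqrt s\le\exp(l^{1/4})$, then*

$$D(s)\le\mathcal E\le D(s)+o(ls).$$

*Proof.* See Appendix C.1. □

For bounded $K/\sqrt s$, one spin-glass decoder suffices. For growing $K/\sqrt s$, we place copies of it in separated subcubes, whose addresses carry a digital code.

**Corollary 5.3.** *Fix $\sigma>0$ and $K\ge100\sigma$, and let $l\to\infty$ with $l=o(d)$. For $X\sim\mathcal N(0,\sigma^2I_d)$ and $\mathcal Y=[0,1]^l$,*

$$\mathcal E=\sigma^2\Big[d-2l\log\Big(1+\frac K{\sigma\sqrt{2\pi}}\Big)\Big]+o(l).$$

*For independent coordinates with any fixed common law of variance $\sigma^2$, the right side is an upper bound on $\mathcal E$.*

*Proof.* See Appendix C.2. □

### 5.2 Norm-Constrained Latent Layers

For the ball, no threshold on $K$ is needed, and the encoder is efficient.

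**Theorem 5.4.** *Let $\mathcal Y=\{\|y\|\le\sqrt l\}$ and $X\sim\mathcal N(0,\Sigma)$. Under Assumption 5.1, if $K/\sqrt s\to\kappa\in(0,\infty)$, then*

$$D(s)\le\mathcal E\le D(s)+o(ls).$$

*For each fixed $\varepsilon>0$ and all large $l$, some autoencoder with a $K$-Lipschitz decoder has error at most $D(s)+\varepsilon ls$ and can be evaluated in a number of operations polynomial in $d$.*

*Proof.* See Appendix C.3. □

For example, take $X\sim\mathcal N(0,I_d)$ and $K=1$. PCA removes $l$ units of error, while the optimal 1-Lipschitz decoder removes $2C_\circ(1)\,l\approx1.58\,l$, to leading order.

## 6 Limitations

The exact results concern Gaussian data under Assumption 5.1. They do not determine $\mathcal E$ when $l$ is proportional to $d$. They also do not determine it for uniform data, where we have only the separate bounds of Proposition 3.1 and Corollary 5.3.

The constant 100 was chosen to keep the estimates short. We do not know whether the cube formula holds for all $\kappa>0$. Our construction cannot reach small $\kappa$, where the degree $r^2/V$ falls below two.

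We do not bound network widths or the Lipschitz constant of the encoder, and we give no efficient encoder for the cube.

## 7 Conclusion

For Gaussian data, a narrow bottleneck and $100\le K/\sqrt s\le\exp(l^{1/4})$, a sigmoid latent unit read by a $K$-Lipschitz decoder is worth $\log(1+K/\sqrt{2\pi s})+o(1)$ nats. In this range, the lower bound from the Wills functional cannot be improved by any fixed amount per latent unit. The proportional regime is the main case left open.

# Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A Lower Bound from the Wills Functional

*Proof of Proposition 3.1.* For a cube the defining integral factorizes, so $W([0,\kappa]^l)=e^{lC(\kappa)}$. For the ball $B\subset\mathbb R^l$ of radius $\kappa\sqrt l$ and any $\alpha>0$,

$$\operatorname{dist}(x,B)^2\ge\min_{t\in\mathbb R^l}\big\{\|x-t\|^2+\alpha(\|t\|^2-\kappa^2l)\big\}=\frac\alpha{1+\alpha}\|x\|^2-\alpha\kappa^2l.$$

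Integrating, and taking $\alpha=\kappa^{-2}$ for the second inequality, gives

$$\log W(B)\le lC_\circ(\kappa)\le\tfrac l2\big[1+\log(1+\kappa^2)\big]. \tag{4}$$

The rest of the argument is the same for both latent sets. Let $S=g(\mathcal Y)$. The Gibbs variational inequality and Theorem 2.1 give

$$\frac{\mathbb E\Gamma_S(X)}{2u}\le\mathrm{KL}\big(X\,\|\,\mathcal N(0,uI)\big)+\log W(S/\sqrt u)\le\mathrm{KL}\big(X\,\|\,\mathcal N(0,uI)\big)+lC(K/\sqrt u). \tag{5}$$

The divergence equals $\mathbb E\|X\|^2/(2u)+\frac d2\log(2\pi u)-h(X)$, which proves the first claim.

For Gaussian $X$, add independent centered Gaussian noise to obtain $X'$ with eigenvalues $\max(\lambda_i,s)$. Since $\Gamma_S$ is convex, $\mathbb E\Gamma_S(X)\le\mathbb E\Gamma_S(X')$. Applying (5) to $X'$ with $u=s$, and then (2),

$$\mathbb E\Gamma_S(X)\le\sum_i(\lambda_i-s)_+-2sR(s)+2slC(K/\sqrt s)=\operatorname{tr}\Sigma-D(s).\qquad\square$$

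## B Decoders from Spin Glasses

Implied constants in this appendix may depend on $\xi$, $r$ and $\kappa$. By a net argument, a standard Gaussian tensor of fixed order on $\mathbb R^l$ has expected injective norm $O(\sqrt l)$. Hence $\max|H|$ has $L^2$ norm $O(l)$. Also, with probability $1-o(1)$, the derivatives of $H$ of orders one to three are $O(l)$ on the unit sphere. The same holds for $\tilde H$, which is obtained by removing an $(l-1)$-dimensional component of $Z$.

### B.1 Random Projection

*Proof of Lemma 4.1.* Let $\Phi(t)=\|t\|\varphi(\hat t)/(r\sqrt l)$, with $\Phi(0)=0$. For $t\ne0$, write $v_\perp$ for the part of $v$ orthogonal to $t$. Since $\xi(1)\le\xi'(1)\le r^2$,

$$\|D\Phi(t)v\|^2=\frac{\xi(1)\langle v,\hat t\rangle^2+\xi'(1)\|v_\perp\|^2}{r^2}\le\|v\|^2.$$

Let $\mathcal A$ consist of the vectors $D\Phi(t)v$ with $\|v\|=1$, together with the vectors $\varphi(\omega)/\sqrt{l\xi(1)}$. Each has norm at most one and is a sum of $O(1)$ rank-one tensors of norm $O(1)$. So $\mathcal A$ has Gaussian width $O(\sqrt l)$.

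Let $G$ be a matrix with $n$ rows and independent $\mathcal N(0,1/n)$ entries. By the Chevet–Gordon inequality and concentration, there is $\delta=O(\sqrt{l/n})$ such that $\sup_{v\in\mathcal A}\|Gv\|\le1+\delta$ with probability at least $1-e^{-l}$. Set $g=G\Phi/(1+\delta)$ on this event, and $g=0$ otherwise. Then $g$ is 1-Lipschitz and obeys the stated norm bound.

For fixed $x\ne0$, the vector $Z=\sqrt n\,G^\top x/\|x\|$ is standard Gaussian. Let $f(x)=t$ be the output of the rule on this $Z$, and let $f(0)$ be any output. Then

$$\langle x,G\Phi(t)\rangle=\frac{\|x\|}{\sqrt n}\cdot\frac{\|t\|}{r\sqrt l}\,H(\hat t).$$

By Cauchy–Schwarz, the exceptional event changes the mean of $H(\hat t)$ by $O(le^{-l/2})$. Averaged over $G$ and $X$, the gain is therefore at least $(2E-\xi(1)-o(1))l$. Some $G$ does at least as well as the average. □

### B.2 The Conditioned Landscape

*Proof of Lemma 4.2.* Write $C=\log w$, $\bar p=r^2/V$ and $\theta^2=\xi''(1)/r^4$. For $\kappa\ge100$, the definitions give

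$$w>40,\quad a>0.975,\quad V>5.47,\quad E^2\ge V(V+2a)>7.4V,\quad E=V/2+C.$$

They also give $\kappa^2/12\le r^2=\frac\pi6(w-1)^2(1+2/w)\le\pi w^2/6$. Therefore

$$\bar p\ge\frac{\kappa^2}{24C}\ge\max(112,E),\qquad p-1\ge0.98\,\bar p.$$

The function $\chi$ is a convex combination of $q^{p-1}$ and $q^p$, and $\chi'(1)=\theta^2r^2$. Thus, for $0\le q\le1$,

$$\xi(q)/V\le q^p\le\chi(q)\le q^{p-1},\qquad0.98/V\le\theta^2\le1/V. \tag{6}$$

**Step 1: three bounds at overlap $q\in(0,1)$.** For directions $\omega,\omega'$ with overlaps $q,q'$ with $\omega_0$,

$$\mathbb E\tilde H(\omega)\tilde H(\omega')=l\xi(\langle\omega,\omega'\rangle)-lr^2\chi(q)\chi(q')\big(\langle\omega,\omega'\rangle-qq'\big).$$

Since $|\xi'|\le r^2$ on $[-1,1]$, we have $\|\varphi(\omega)-\varphi(\omega')\|\le r\sqrt l\,\|\omega-\omega'\|$. On the slice $\langle\omega,\omega_0\rangle=q$, the increments of $\tilde H$ therefore have variance at most $lr^2(1-\chi(q)^2)\|\omega-\omega'\|^2$. By Sudakov–Fernique, the expected maximum on the slice is at most $lB_1(q)$, where

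$$B_1(q)=r\sqrt{(1-q^2)(1-\chi(q)^2)}.$$

For any compact set $\Omega$ of directions, two applications of Jensen's inequality give

$$\mathbb E\max_\Omega\tilde H\le\mathbb E\max_\Omega H\le lV/2+\log W(\varphi(\Omega)). \tag{7}$$

The image of the slice under $\varphi$ is a 1-Lipschitz image of a sphere of radius $r\sqrt{l(1-q^2)}$. By Theorem 2.1 and (4), the expected maximum on the slice is also at most $lB_2(q)$, where

$$B_2(q)=\tfrac V2+\tfrac12+\tfrac12\log\big(1+r^2(1-q^2)\big).$$

The third bound uses the cube. Let $t(y)$ be the nearest point of $T$ to $y$, and define the product probability density

$$\nu(y)=(2\pi)^{-l/2}w^{-l}e^{-\|y-t(y)\|^2/2}. \tag{8}$$

Put $b=q(r\sqrt l-l^{1/4})$ and $T_b=\{t\in T:\langle t,\omega_0\rangle\ge b\}$, which we may assume is nonempty. By convexity of $T$, for every $\gamma\ge0$,

$$\operatorname{dist}(y,T_b)^2-\|y-t(y)\|^2\ge\big(b-\langle t(y),\omega_0\rangle\big)_+^2\ge2\gamma\big(b-\langle t(y),\omega_0\rangle\big)-\gamma^2.$$

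Under $\nu$, the coordinates of $t(y)$ are independent, centered and bounded by $\kappa/2$. Hoeffding's lemma, optimized over $\gamma$, gives

$$\log W(T_b)\le lC-\frac{b^2}{2(1+\kappa^2/4)}\le l\big(C-q^2/7\big)$$

for large $l$. The map $t\mapsto\varphi(\hat t)$ is $(1+o(1))$-Lipschitz on $\mathcal S$. Divide $\varphi$ by this factor and apply (7) and Theorem 2.1. The expected maximum of $\tilde H(\hat t)$ over $t\in\mathcal S$ with overlap at least $q$ is then at most $lB_3(q)+o(l)$, where

$$B_3(q)=E-q^2/7.$$

**Step 2: $\min_iB_i(q)<E(1-\chi(q))$ for $0<q<1$.** Put $x=\bar p(1-q^2)$. By (6), $\chi(q)\le e^{-0.49x}$.

*Case $x\le3$.* Using $(1+e^{-z})/(1-e^{-z})\le1+2/z$,

$$\frac{B_1^2}{(1-\chi)^2}=Vx\,\frac{1+\chi}{1-\chi}\le V\Big(x+\frac2{0.49}\Big)<7.1V<E^2.$$

*Case $3\le x\le\bar p/2$.* The inequality for $B_2$ follows if

$$\psi(x):=\tfrac12+\tfrac12\log(1+Vx)+Ee^{-0.49x}<C.$$

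The derivative $\psi'$ has the sign of $V-0.98E(1+Vx)e^{-0.49x}$, which increases for $x\ge3$. So it suffices to check the endpoints. Since $V>5.47$,

$$C-\psi(3)\ge0.27V+0.245-\tfrac12\log(1+3V)>0.$$

Since $e(1+r^2/2)\le0.72w^2$ and $\bar p\ge112$,

$$\psi(\bar p/2)\le C+\tfrac12\log0.72+\bar p\,e^{-0.245\bar p}<C.$$

*Case $x\ge\bar p/2$.* Here $q^2\le1/2$, so $E\chi(q)\le\bar p\,2^{-(p-3)/2}q^2<q^2/7$. This is the inequality for $B_3$.

**Step 3: overlaps near one.** Differentiating the covariance shows that the spherical Hessian of $\tilde H$ at $\omega_0$ is a GOE matrix with off-diagonal variance $l\xi''(1)$, plus $O_{\mathbb P}(\sqrt l)$ times the identity. Its norm is $(2\theta r^2+o(1))l$ in probability. The gradient vanishes, so with probability $1-o(1)$ Taylor's theorem gives

$$\tilde H(\omega)-\tilde H(\omega_0)\le l(1-q)\big[2\theta r^2+o(1)+O(\sqrt{1-q})\big].$$

On the other hand, $E(1-\chi(q))=(1-q)[E\theta^2r^2+O(1-q)]$, and $E\theta>2$ by (6). This proves the lemma for $q\ge1-\delta$, for some fixed $\delta>0$.

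**Step 4: the remaining overlaps.** On $[\varepsilon,1-\delta]$, the inequality of Step 2 has a uniform margin by continuity. Take a sufficiently fine finite grid in this interval. By concentration, the three bounds of Step 1 hold at all grid points, up to $o(l)$, with probability $1-o(1)$. The slice bounds extend between grid points because $\tilde H$ is $O(l)$-Lipschitz. The third bound extends by inclusion. Finally, $\tilde H(\omega_0)=O_{\mathbb P}(\sqrt l)$. □

### B.3 The Ground State

*Proof of Theorem 4.3.* The upper bound follows from (7) and $W(T)=w^l$, after the same rescaling as for $B_3$. For the lower bound, fix $\varepsilon\in(0,1/4)$.

**Step 1: constrained critical points.** Let $\zeta\sim\mathcal N(0,1)$ be independent of $Z$, and define

$$L(t)=H(\hat t)+\big(\zeta+a\sqrt l/r\big)\|t\|-\tfrac12\big(\|t\|-r\sqrt l\big)^2.$$

For $y\in\mathbb R^l$, write $t=t(y)$ and $N=y-t$, and call coordinate $i$ *free* if $|y_i|<\kappa/2$. The vector $N$ vanishes on the free coordinates, and

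$$\langle N,t'\rangle\le\langle N,t\rangle\quad\text{for all }t'\in T. \tag{9}$$

The zeros of $F(y)=\nabla L(t)-N$ parametrize the points that satisfy the first-order conditions for a maximum of $L$ on $T$.

Under the density (8), direct integration gives

$$\mathbb P(i\text{ is free})=a,\qquad\mathbb Et_i^2=r^2,\qquad\mathbb EN_it_i=a,\qquad\mathbb EN_i^2=1-a.$$

Let $\mathcal U$ be the open set of $y$ with no coordinate equal to $\pm\kappa/2$, for which the number of free coordinates, $\|t\|^2$, $\langle N,t\rangle$ and $\|N\|^2$ each differ from their means by less than $l^{2/3}$. Then $\nu(\mathcal U)\to1$, and $|\|t\|-r\sqrt l|=O(l^{1/6})$ on $\mathcal U$. All estimates below are uniform on $\mathcal U$.

Call $y\in\mathcal U$ *marked* if $H(\hat t)\ge l(E-\varepsilon)$ and $L(t')<L(t)$ for every $t'\in\mathcal S\setminus\{t\}$ with $\langle\hat t,\hat t'\rangle\ge\varepsilon$. Let $\mathcal M$ be the number of marked zeros of $F$.

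A zero satisfies $y=t+\nabla L(t)$, so distinct zeros have distinct $t$. The directions of marked zeros therefore have pairwise inner products below $\varepsilon$. If $k$ of them lie in a cap $\{\langle\cdot,v\rangle\ge\sqrt{2\varepsilon}\}$, the squared norm of their sum gives $2\varepsilon k^2\le k+\varepsilon k^2$, so $k\le1/\varepsilon$. Such a cap has measure $(1-2\varepsilon)^{l/2+o(l)}$. Averaging over unit vectors $v$, we obtain for large $l$

$$\mathcal M\le e^{2\varepsilon l}. \tag{10}$$

The field $F$ is smooth on $\mathcal U$, and each $F(y)$ is a surjective affine function of $(Z,\zeta)$. We apply the Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6), which here is the area formula on the manifold $\{F=0\}$. With $\rho_y$ the density of $F(y)$ at zero,

$$\mathbb E\mathcal M\ge\int_{\mathcal U}\rho_y\ \mathbb E\big[|\det DF(y)|\,\mathbf 1_{\{y\text{ marked}\}}\ \big|\ F(y)=0\big]\,dy. \tag{11}$$

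**Step 2: the density.** The part of $\nabla L(t)$ orthogonal to $t$ is centered and isotropic, with variance $lr^2/\|t\|^2=1+o(1)$ per coordinate. The radial part is independent of it, has variance one, and has mean $\langle N,\hat t\rangle+O(l^{1/6})$. The part $N_\perp$ of $N$ orthogonal to $t$ satisfies $\|N_\perp\|^2=\|N\|^2-la^2/r^2+o(l)$. Hence

$$\rho_y=\nu(y)\exp\Big(l\Big[C+\frac{a^2}{2r^2}\Big]+o(l)\Big). \tag{12}$$

**Step 3: a change of measure.** Conditioning on $F(y)=0$ fixes $\zeta$. It also fixes the component of $Z$ in $\mathcal T=D\varphi(\hat t)(\hat t^\perp)$ to be $D\varphi(\hat t)[\|t\|N_\perp/(lr^2)]$. The component in $\mathcal T^\perp$ remains standard Gaussian. Let $Q$ be the law obtained by shifting the latter by

$$\mu=\varphi(\hat t)+\frac{\langle N,t\rangle}{lr^2}D\varphi(\hat t)[\hat t]\ \in\mathcal T^\perp.$$

Since $\langle\varphi(\hat t),D\varphi(\hat t)[\hat t]\rangle=lr^2$ and $\|D\varphi(\hat t)[\hat t]\|^2=l(r^2+\theta^2r^4)$,

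$$\|\mu\|^2=l\big[V+2a+a^2/r^2+a^2\theta^2\big]+o(l). \tag{13}$$

By the Gaussian likelihood ratio, an event of $Q$-probability at least $1/2$ has probability at least $\frac14e^{-\|\mu\|^2/2-2\|\mu\|}$ given $F(y)=0$. Under $Q$, with $q=\langle\omega,\hat t\rangle$ and $\tilde H$ as in Lemma 4.2 for $\omega_0=\hat t$,

$$H(\omega)=l\xi(q)+\chi(q)\|t\|\langle N,\omega\rangle+\tilde H(\omega). \tag{14}$$

**Step 4: under $Q$, the point is marked with probability $1-o(1)$.** First, $H(\hat t)=lV+\langle N,t\rangle+\tilde H(\hat t)=lE+o(l)$ in probability.

Next, take $t'\in\mathcal S$ with $q=\langle\hat t,\hat t'\rangle\ge\varepsilon$, and put $\beta=\|t'\|/\|t\|=1+o(1)$. The radial part of $L$ is quadratic in the radius, with derivative $\langle N,\hat t\rangle$ at $\|t\|$. By (14), (9) and (6),

$$L(t')-L(t)\le-lV(1-\chi)+\langle N,t\rangle\Big[\frac\chi\beta+\beta-2\Big]-\frac{\|t\|^2}2(\beta-1)^2+\tilde H(\hat t')-\tilde H(\hat t),$$

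where $\chi=\chi(q)$. The bracket equals $[(\beta-1)^2-(1-\chi)]/\beta$. Also $\langle N,t\rangle/\beta=l(a+o(1))$ and $1-\chi\le p(1-q)$. On the event of Lemma 4.2, we obtain

$$L(t')-L(t)\le-l(c-o(1))(1-q)-l\big(r^2/2-a-o(1)\big)(\beta-1)^2\le-c'\|t'-t\|^2 \tag{15}$$

for a constant $c'>0$. The last step uses $\|t'-t\|^2=\|t\|^2[(\beta-1)^2+2\beta(1-q)]$.

**Step 5: the determinant.** The column of $DF(y)$ for a non-free coordinate $i$ is $-e_i$. So $|\det DF(y)|=|\det A|$, where $A$ is the restriction of $-\nabla^2L(t)$ to the free coordinates. When (15) holds, $A\succeq2c'I$.

Let $A'$ be the further restriction to vectors orthogonal to $t$, a subspace of codimension at most one. Taking a Schur complement gives $\det A\ge\min(1,2c')\det A'$.

For a unit vector $v$ in this subspace, $\langle N,v\rangle=0$. Along the line $t+hv$, the deterministic part of (14) is therefore $l\xi(q)+\langle N,t\rangle q\chi(q)$, with $q=1-h^2/(2\|t\|^2)+O(h^4)$. Adding the radial part of $L$, the second derivative at $h=0$ is

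$$-\frac{lr^2+\langle N,t\rangle(1+\theta^2r^2)}{\|t\|^2}+\frac{\langle N,t\rangle}{\|t\|^2}=-(1+a\theta^2)+o(1).$$

The field $\tilde H$ contributes its spherical Hessian divided by $\|t\|^2$. Thus $A'$ is $(1+a\theta^2+o_{\mathbb P}(1))I$ plus a GOE matrix of size $(a+o(1))l$ and off-diagonal variance $(\theta^2+o(1))/l$.

The spectrum of this GOE matrix converges to the semicircle law $\mathrm{sc}_z$ of variance $z=a\theta^2<1$, and its norm converges to $2\sqrt z<1+z$. The classical identity $\int\log(1+z-x)\,d\mathrm{sc}_z(x)=z/2$ now gives, with $Q$-probability $1-o(1)$,

$$\log|\det DF(y)|\ge la^2\theta^2/2-o(l). \tag{16}$$

**Step 6: conclusion.** Inserting (12), (13) and (16) into (11),

$$\frac1l\log\mathbb E\mathcal M\ge C+\frac{a^2}{2r^2}-\frac12\Big[V+2a+\frac{a^2}{r^2}+a^2\theta^2\Big]+\frac{a^2\theta^2}2-o(1)=C-a-\frac V2-o(1).$$

By the definition of $V$, the right side tends to zero. With (10), this gives

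$$\mathbb P\Big(\max_{t\in\mathcal S}H(\hat t)\ge l(E-\varepsilon)\Big)\ge\mathbb P(\mathcal M\ge1)\ge e^{-2\varepsilon l-o(l)}.$$

The maximum exceeds its mean by $x>0$ with probability at most $e^{-x^2/(2lV)}$. Its mean is therefore at least $l(E-\varepsilon-2\sqrt{\varepsilon V})-o(l)$. Let $\varepsilon\to0$. □

## C Exactness of the Lower Bound

In C.1 and C.3, the lower bounds come from Proposition 3.1. For the upper bounds, scale the data and decoder so that $s=1$. Then dilate the latent set by $K$, so that decoders are 1-Lipschitz.

For $0<u\le u'\le\lambda_1$, we have $R(u)-R(u')=\frac12\sum_i\log\frac{\min(\lambda_i,u')}{\min(\lambda_i,u)}$. Comparing termwise gives

$$D(u')-D(u)\le2u'\big(R(u)-R(u')\big). \tag{17}$$

Keeping only the first $n$ terms gives, for $1\le u\le\lambda_1$,

$$\log u\le\log(\lambda_1/\lambda_n)+\tfrac2n\big(R(1)-R(u)\big). \tag{18}$$

### C.1 The Cube

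*Proof of Theorem 5.2.* By Kirszbraun's theorem, it suffices to define the decoder on a compact subset of a cube of side $K$.

**Step 1: scales.** Fix $\varepsilon\in(0,1)$, and let $h_2$ be the binary entropy. Put $\eta_j=K_*^{-1/3}2^{-j/2}$, where the constant $K_*\ge100$ is so large that

$$\sum_{j\ge1}\big(\eta_j+h_2(\eta_j)\big)\le\varepsilon/2,\qquad\sqrt{2C(4K_*)}+30\le\tfrac12\sqrt{K_*}.$$

Let $J$ be the largest integer for which $K_0=K/\prod_{j=1}^J2(1+\eta_j)$ is at least $K_*$. If $K<K_*$, take $J=0$ and $K_0=K$. Put $K_j=2(1+\eta_j)K_{j-1}$, so that $K_J=K$. We have $J\le2l^{1/4}$ and $100\le K_0\le4K_*$. Passing to subsequences, we may assume that $K_0$ converges.

Set $I_j=l(\log2-h_2(\eta_j))-l^{2/3}$, which is positive for large $l$. Define water levels by $u_J=\lambda_1$ and $R(u_{j-1})=R(u_j)+I_j$. We have $R(1)=lC(K)$ and $\log(K/K_0)\le C(K)\le C(K_0)+\log(K/K_0)$. Hence, for large $l$,

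$$0\le R(1)-R(u_0)\le l\big(C(K_0)+\varepsilon\big). \tag{19}$$

By (18), $u_0\to1$, and for large $l$ we have $u_j\le2^{1+j/2}$ for all $j$. Let $X_j\sim\mathcal N(0,\Sigma_j)$, where $\Sigma_j$ has the eigenvectors of $\Sigma$ and eigenvalues $\min(\lambda_i,u_j)$.

We construct 1-Lipschitz maps $g_j$ on compact subsets of $[0,K_j]^l$, with ranges $S_j$ and mean gains $\gamma_j=\mathbb E\Gamma_{S_j}(X_j)$.

**Step 2: the finest scale.** The top $n$ eigenvalues of $\Sigma_0$ are $1+o(1)$. Apply Theorem 4.3 with $\kappa=\lim K_0$, and Lemma 4.1 in the span of the corresponding eigenvectors. Restrict the decoder to $\mathcal S$, rescale its domain and range by $K_0/\kappa\to1$, and translate the domain. This gives $g_0$ with

$$\|g_0\|\le\sqrt{2lC(K_0)},\qquad\gamma_0\ge2lC(K_0)-o(l).$$

**Step 3: adding one digital scale.** By the Gilbert–Varshamov bound, there is $\mathcal B\subset\{0,1\}^l$ with Hamming distance at least $\eta_jl$ and $\log|\mathcal B|\ge I_j+l^{2/3}$.

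For each $b\in\mathcal B$, draw an independent copy $c_b$ of $U\sim\mathcal N(0,\Sigma_j-\Sigma_{j-1})$. Replace it by zero if its norm exceeds $3\sqrt{u_jl}$. By (17), $\mathbb E\|U\|^2\le2u_jl$, so concentration bounds the probability of a replacement by $e^{-l}$. For $t$ in the domain of $g_{j-1}$, define

$$g_j\big(t+(1+2\eta_j)K_{j-1}b\big)=c_b+g_{j-1}(t).$$

The new domain lies in $[0,K_j]^l$, and by induction

$$\frac{\|g_j\|}{\sqrt l}\le\sqrt{2C(K_0)}+3\sum_{i=1}^j\sqrt{u_i}\le\tfrac12\sqrt{K_*}\,2^{j/4}\le\eta_j^{3/2}K_{j-1}.$$

Subcubes with different addresses are at distance at least $2\eta_jK_{j-1}\sqrt{\eta_jl}$. So $g_j$ is 1-Lipschitz.

**Step 4: the gain from this scale.** For every $x$ and $b$,

$$\Gamma_{S_j}(c_b+x)\ge\|c_b\|^2+2\langle c_b,x\rangle+\Gamma_{S_{j-1}}(x). \tag{20}$$

We compare $X_j$ with $c_b+X_{j-1}$, where $b$ is uniform and independent of $X_{j-1}$. The pair $(U,U+X_{j-1})$ has mutual information $I_j$. Its information density is distributed as $I_j+\sum_i\varrho_iZ_iZ_i'$. Here $Z_i,Z_i'$ are independent standard normals and $\varrho_i$ are the coordinatewise correlations, which satisfy $\sum_i\varrho_i^2\le2I_j\le2l$.

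Since $\mathbb Ee^{zZ_iZ_i'}=(1-z^2)^{-1/2}\le e^{z^2}$ for $|z|\le1/2$, Chernoff's bound gives

$$\mathbb P\big(\imath>I_j+\tfrac12l^{2/3}\big)\le e^{-l^{1/3}/32}.$$

By Theorem 2.2, the two laws have expected total variation distance $O(e^{-l^{1/3}/32})$, including the effect of the replacements.

The quantities $K$, $\lambda_1$ and $\max\|g_j\|$ are all $e^{O(l^{1/4})}$. By Sudakov–Fernique and concentration, so is the $L^2$ norm of $\Gamma_{S_j}$ under either law, whatever the value of $d$. Couple the two laws optimally, apply Cauchy–Schwarz, and average (20). For some choice of codewords,

$$\gamma_j\ge\gamma_{j-1}+D(u_j)-D(u_{j-1})-e^{-l^{1/3}/100}.$$

**Step 5: conclusion.** Sum over $j$, noting that $X_J$ has the law of $X$ and $D(u_J)=\operatorname{tr}\Sigma$. This gives

$$\mathcal E\le\operatorname{tr}\Sigma-\gamma_J\le D(u_0)-2lC(K_0)+o(l).$$

By (17), (19) and $u_0\to1$, the right side is at most $D(1)+2\varepsilon l+o(l)$. Since $\varepsilon$ was arbitrary, the theorem follows. □

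### C.2 Independent Coordinates

*Proof of Corollary 5.3.* Center and scale the data so that $\sigma=1$. The law of large numbers and Fatou's lemma give $\mathbb E\|X\|\ge(1-o(1))\sqrt d$. Theorem 4.3 with $\kappa=K$ and Lemma 4.1 with $n=d$ give gain at least $2lC(K)-o(l)$. For Gaussian data, (5) with $u=1$ bounds the gain by $2lC(K)$. □

### C.3 The Ball

We use the following result of Subag (2021, Theorem 4), applied to $-H$. For a mixture $\xi$ of degree $P$ and any $\delta>0$, an algorithm with $O(l^P)$ operations takes $Z$ as input and returns a unit vector $\omega$ with

$$H(\omega)\ge l\Big(\int_0^1\sqrt{\xi''(q)}\,dq-\delta\Big),$$

except with probability exponentially small in $l$.

*Proof of Theorem 5.4.* Let $\alpha>0$ solve $\alpha(1+\alpha)=\kappa^{-2}$. This is the minimizer in the definition of $C_\circ(\kappa)$. Take

$$\xi_\infty(q)=\sum_{k\ge2}\frac{q^k}{k(1+\alpha)^k}=-\log\Big(1-\frac q{1+\alpha}\Big)-\frac q{1+\alpha}.$$

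Logarithmic covariances are known as a borderline case in the theory of random landscapes (Fyodorov & Sommers, 2007). Here $\xi_\infty''(q)=(1+\alpha-q)^{-2}$, and

$$\xi_\infty'(1)=\kappa^2,\qquad\xi_\infty(1)=\log(1+1/\alpha)-\alpha\kappa^2,\qquad\int_0^1\sqrt{\xi_\infty''}=\log(1+1/\alpha).$$

Consequently,

$$2\int_0^1\sqrt{\xi_\infty''}-\xi_\infty(1)=2C_\circ(\kappa).$$

Truncate the series at degree $P$ to obtain a mixture $\xi$ with $\xi'(1)\le\kappa^2$. By monotone convergence, the left side changes by less than $\delta$ when $P$ is large.

By (18), $\lambda_1\to1$. Apply Lemma 4.1 in the span of the top $n$ eigenvectors, with $r=\kappa$ and the rule $t=\kappa\sqrt l\,\omega$ given by Subag's algorithm. After rescaling domain and range by $K/\kappa\to1$, the gain is at least $l(2C_\circ(\kappa)-3\delta)-o(l)$.

By (17), $\operatorname{tr}\Sigma-D(1)\le2\lambda_1R(1)=2lC_\circ(\kappa)+o(l)$. So the error is at most $D(1)+3\delta l+o(l)$, and $\delta$ can be taken arbitrarily small.

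The encoder consists of matrix products followed by Subag's algorithm. The decoder applies a matrix to $O(l^P)$ features. Since $P$ depends only on $\kappa$ and $\delta$, both take a number of operations polynomial in $d$. □
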